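# Homogeneity Pursuit without Smoothness in Functional-Coefficient Models with Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Li, Wei and Zhang recover clusters of equal coefficient functions by comparing kernel estimates. Their theory requires smooth functions and $p=o(n^{2/5})$ covariates. We show that, for centred Gaussian covariates and bounded functions, smoothness can be dropped altogether. For standard Gaussian covariates independent of the index variable and a fixed, known number $K$ of clusters, we determine the minimax sample size for exact recovery up to constants, jointly in the dimension, the smallest cluster size and the $L_1$-separation. With a small fixed separation and unrestricted cluster sizes, its order is $p$, $p\log p$, $p^{3/2}\log p$ and $p^2$ for $K=2,3,4,5$, and $p^2\log p$ for every $K\geqslant6$. The optimal procedure never looks at the index variable. The lower bound allows the index to be observed and uses infinitely differentiable functions, with no uniform bound on their derivatives. A polynomial-time hierarchical clustering method attains the order $p^2\log p$ even when $K$ is unknown and the covariates have an unknown, well-conditioned covariance matrix that is Lipschitz in the index.

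*Keywords*: Functional-coefficient models, Hierarchical clustering, Homogeneity, Minimax lower bound, Random coefficients.

## 1 Introduction

Let $(Y_t,\mathbf X_t,U_t)$ be independent observations from the functional-coefficient model

$$Y_t=\mathbf X_t^\intercal\boldsymbol\beta(U_t)+\varepsilon_t,\qquad t=1,\dots,n,\tag{1.1}$$

with covariates $\mathbf X_t\in\mathbb R^p$ and index variable $U_t\in[0,1]$. Suppose that an unknown partition $\mathcal C_0=\{\mathcal C_1^0,\dots,\mathcal C_K^0\}$ of $\{1,\dots,p\}$ satisfies

$$\beta_j(\cdot)=\alpha_k(\cdot)\ \text{ for }j\in\mathcal C_k^0,\qquad \min_{k\ne l}\mathsf E|\alpha_k(U_t)-\alpha_l(U_t)|\geqslant\delta.\tag{1.2}$$

Chen, Li, Wei and Zhang (2019), hereafter CLWZ, estimate each $\beta_j$ by kernel smoothing and apply hierarchical clustering to the $L_1$-distances between the estimates. They prove consistency for twice continuously differentiable functions. Their conditions on the bandwidth force $p=o(n^{2/5})$, however large the separation.

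The partition is a discrete object, and recovering it need not involve estimating any function. We therefore ask how much of this result survives when the $\alpha_k$ are merely bounded and measurable. If each observation involves a single curve, as in the classification problem of Vogt and Linton (2017), recovery can be impossible at every sample size (Example 4.2). In (1.1), however, one response combines all the functions at the same value of the index, and this carries information about which of them coincide.

Our main result gives matching upper and lower bounds on the required sample size when $\mathbf X_t\sim\mathsf N(\mathbf 0,\mathbf I_p)$ is independent of $U_t$ and $K\geqslant2$ is fixed. It covers every $\delta\leqslant1/10$ and every lower bound $m\leqslant p/(3K)$ on the cluster sizes. For fixed $\delta$, the orders are as follows.

| | $K=2$ | $K=3$ | $K=4$ | $K=5$ | $K\geqslant6$ |
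|---|---|---|---|---|---|
| Unrestricted cluster sizes | $p$ | $p\log p$ | $p^{3/2}\log p$ | $p^2$ | $p^2\log p$ |
| All cluster sizes of order $p$ | $p$ | $p\log p$ | $p\log p$ | $p\log p$ | $p\log p$ |

Every entry permits a larger dimension than CLWZ allow, and none can be improved. We also attain the order $p^2\log p$ in polynomial time when the Gaussian covariates have an unknown covariance matrix that depends on the index. Only the distance matrix in the algorithm of CLWZ has to be changed.

Two other lines of work are relevant. The first concerns constant coefficients. Ke, Fan and Wu (2015) develop homogeneity pursuit in that setting, and Wang *et al* (2022) give necessary and sufficient conditions for recovering the groups. The second concerns random coefficients, to which our problem reduces. Hildreth and Houck (1968) estimate their variances from squared residuals. The closest result known to us is that of Hermann and Holzmann (2021), who select the non-zero entries of the covariance matrix of the coefficients. They take the coefficients to be independent of the covariates, and their sufficient conditions include $p^4/n\to0$, or $p^2/n\to0$ under further assumptions. To our knowledge, the minimax sample sizes obtained here, including their dependence on $K$, are new.

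Several of our tools are classical. The Gaussian identity behind the distance matrix is the one used for principal Hessian directions by Li (1992). Estimation through pairwise tests is due to Le Cam (1986) and Birgé (1984). Random perturbations on a fine grid are standard in nonparametric testing (Ingster and Suslina, 2003), where the rate $n^{-1/4}$ for unrestricted alternatives is well known (Baraud, 2002).

Section 2 describes the two procedures and Section 3 states the theorems. Section 4 constructs the least favourable example and shows that a restriction on the design is needed. Section 5 concludes. All proofs are in the Appendix.

## 2 Methodology

Section 2.1 gives the polynomial-time method. Section 2.2 gives the procedure that attains the minimax sample size for every $K$.

### 2.1 Clustering without estimating the coefficients

Put $n_1=\lfloor n/4\rfloor$ and relabel the first $2n_1$ observations so that $U_1\leqslant\dots\leqslant U_{2n_1}$. Call the remaining observations auxiliary. Divide $[0,1]$ into $\lceil n^{1/4}\rceil$ equal bins. For $s\leqslant n_1$, let $\widehat{\boldsymbol\Sigma}_s$ be the average of $\mathbf X_t\mathbf X_t^\intercal$ over the auxiliary observations in the bin containing $U_{2s}$. Use the identity matrix if this average is undefined or singular.

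For $i\ne j$, let $\mathbf v_s=\widehat{\boldsymbol\Sigma}_s^{-1}(\mathbf e_i-\mathbf e_j)$, where $\mathbf e_i$ is the $i$-th coordinate vector. With $g_t=-\cos(Y_t/\sqrt p)$, define

$$\tilde D_{ij}=\frac p{2n_1}\sum_{s=1}^{n_1}(g_{2s}-g_{2s-1})\left[(\mathbf v_s^\intercal\mathbf X_{2s})^2-(\mathbf v_s^\intercal\mathbf X_{2s-1})^2\right].\tag{2.1}$$

This estimates a weighted squared $L_2$-distance between $\beta_i$ and $\beta_j$. Only the covariance matrix of the covariates is smoothed.

Apply complete-linkage agglomerative clustering to $(\tilde D_{ij})$, merging as long as the smallest linkage is at most a threshold $\tau$. Denote the resulting partition by $\tilde{\mathcal C}$. If $K$ is known, one may instead stop at $K$ clusters.

### 2.2 Selection by pairwise tests

Now let the covariates be standard Gaussian, and let $K$, $m$ and $\delta$ be given. Call a partition $\mathcal C$ admissible if it has $K$ clusters, each of size at least $m$. Let $\mathcal P(\mathcal C)$ be the set of laws of $(\mathbf X,Y)$ with

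$$Y=\sum_{k=1}^KA_k\sum_{j\in\mathcal C_k}X_j+\varepsilon,\tag{2.2}$$

subject to the following conditions:

- $\mathbf X\sim\mathsf N(\mathbf 0,\mathbf I_p)$ is independent of $(\mathbf A,\varepsilon)$;
- $\mathbf A\in[-1,1]^K$ and $\mathsf E|A_k-A_l|\geqslant\delta$ for $k\ne l$;
- given $\mathbf A$, the error has a density and second moment at most one.

These conditions are preserved under mixing, so $\mathcal P(\mathcal C)$ is convex. All its members have Lebesgue densities.

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the following theorem (Birgé, 1984; Le Cam, 1986, Section 16.4). If two dominated convex sets of laws satisfy $H^2(P,Q)\geqslant\eta$ for every $P$ in one and $Q$ in the other, then some test based on $n$ i.i.d. observations has both error probabilities at most $e^{-n\eta/2}$, uniformly over the two sets. Rounding the test makes it non-randomised and at most doubles the errors.

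Fix such a test for each pair of admissible partitions, taking $\eta$ to be the infimum of $H^2$ between their two sets of laws. Let $\widehat{\mathcal C}$ be the partition that wins all its comparisons, or an arbitrary one if there is no such partition. This estimator does not use $U_1,\dots,U_n$. We do not claim that it can be computed in polynomial time.

## 3 Asymptotic theorems

The theorems are stated as finite-sample bounds, so $p$, $m$ and $\delta$ may depend on $n$. We first list the conditions.

**Assumption 1.** *The triples $(U_t,\mathbf X_t,\varepsilon_t)$ are i.i.d. The error is independent of $(U_t,\mathbf X_t)$, has a density, and satisfies $\mathsf E\varepsilon_t^2\leqslant1$. The functions $\alpha_k$ are measurable, take values in $[-1,1]$, and satisfy (1.2).*

**Assumption 2.** *For some $\lambda\geqslant1$, the density of $U_t$ is at least $1/\lambda$ on $[0,1]$. Given $U_t=u$, we have $\mathbf X_t\sim\mathsf N(\mathbf 0,\boldsymbol\Sigma(u))$. The eigenvalues of $\boldsymbol\Sigma(u)$ lie in $[1/\lambda,\lambda]$, and $\|\boldsymbol\Sigma(u)-\boldsymbol\Sigma(u')\|\leqslant\lambda|u-u'|$ in operator norm.*

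**Remark 1.** Assumption 1 imposes no smoothness. Gaussianity, on the other hand, is stronger than the moment conditions of CLWZ. Example 4.2 shows that those conditions are not enough once smoothness is removed.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $p\geqslant2$ and $0<\delta\leqslant1$. There are $c,C>0$, depending only on $\lambda$, such that if $Cp\sqrt{\log p/n}\leqslant\tau\leqslant c\delta^2$, then*

$$\mathsf P(\tilde{\mathcal C}\ne\mathcal C_0)\leqslant C/n+\exp(-cn\tau^2/p^2).$$

*The same bound holds when the algorithm is stopped at $K$ clusters.*

**Remark 2.** A suitable threshold thus recovers both the number of clusters and their membership whenever $p^2\log p=o(n\delta^4)$, with no restriction on $K$. For fixed $\delta$, this allows $p=o(\sqrt{n/\log n})$.

For the minimax result we need two further conditions.

**Assumption 3.** *$\mathbf X_t\sim\mathsf N(\mathbf 0,\mathbf I_p)$ is independent of $U_t$.*

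**Assumption 4.** *$K\geqslant2$, $0<\delta\leqslant1/10$, and every cluster has at least $m$ members, where $m$ is an integer with $1\leqslant m\leqslant p/(3K)$.*

Define

$$N_K=\begin{cases}\dfrac{p^{1/2}\log p}{m\delta^4}+\dfrac{p\log p}{\delta\log(e+p\delta^2)},&K=2,\\[3mm] \dfrac{p\,(1+m\delta^2)\log p}{m\delta^4},&K=3,\\[3mm] \dfrac{p^{3/2}(1+m\delta^2)^{1/2}\log p}{m\delta^4},&K=4,\\[3mm] \dfrac{p^2\log p}{m\delta^4\log\{e+p/(1+m\delta^2)\}},&K=5,\\[3mm] \dfrac{p^2\log p}{m\delta^4},&K\geqslant6.\end{cases}\tag{3.1}$$

**Theorem 2.** *Let Assumptions 1, 3 and 4 hold. There are $c,C>0$, depending only on $K$, such that $n\geqslant CN_K$ implies*

$$\mathsf P(\widehat{\mathcal C}\ne\mathcal C_0)\leqslant p^{-cn/N_K}.$$

**Theorem 3.** *Let $K,p,m,\delta$ be as in Assumption 4. There is $c>0$, depending only on $K$, such that if $n\leqslant cN_K$, then every estimator $\check{\mathcal C}$ based on $(Y_t,\mathbf X_t,U_t)_{t\leqslant n}$ satisfies*

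$$\inf\mathsf P(\check{\mathcal C}=\mathcal C_0)\leqslant p^{-c}.$$

*The infimum is over the models satisfying Assumptions 1, 3 and 4 in which $U_t$ is uniform, $\varepsilon_t$ is standard normal and each $\alpha_k$ is infinitely differentiable.*

**Remark 3.** Theorems 2 and 3 identify $N_K$ as the minimax sample size. For fixed $\delta$ and $m=1$, the largest dimension that can be handled has order

$$n,\qquad n/\log n,\qquad(n/\log n)^{2/3},\qquad n^{1/2},\qquad(n/\log n)^{1/2}$$

for $K=2,3,4,5$ and $K\geqslant6$, respectively. The models in Theorem 3 also satisfy Assumption 2. Hence the sample size in Theorem 1 is of optimal order for each fixed $K\geqslant6$.

**Remark 4.** For fixed $p$, the critical separation is $n^{-1/4}$. Remark 1 of CLWZ allows $\delta=n^{-\delta_0}$ for every $\delta_0<2/5$. In our setting, the range $\delta_0<1/4$ needs no smoothness. The range $\delta_0>1/4$ cannot be reached from differentiability alone and requires a quantitative restriction, such as a uniform bound on the derivatives.

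## 4 Examples

Both examples use the random-coefficient model (2.2), with $\varepsilon\sim\mathsf N(0,1)$ independent of $\mathbf A$. Proposition 2 in the Appendix transfers them to model (1.1) with smooth functions and an observed index.

**Example 4.1.** This is the least favourable configuration. Put $d=K-1$ and split $\{1,\dots,p\}$ into blocks $\mathcal B_1,\dots,\mathcal B_d$, each of size at least $\lfloor p/K\rfloor\geqslant3m$. Fix $\mathcal F\subset\mathcal B_1$ with $|\mathcal F|=m-1$. For $j\in\mathcal B_1\setminus\mathcal F$, form $\mathcal C^j$ by detaching $\mathcal F\cup\{j\}$ from $\mathcal B_1$ as the $K$-th cluster. These partitions are admissible and distinct, and their number is

$$M=|\mathcal B_1|-m+1\geqslant\max\{3,\,2p/(3K)\}.\tag{4.1}$$

Let $V_0,\dots,V_d$ be independent with density $\pi(v)\propto(1-v^2)^4$ on $[-1,1]$, and set

$$A_k=V_k/2\quad(k\leqslant d),\qquad A_K=V_1/2+5\delta V_0.$$

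Then $\mathbf A\in[-1,1]^K$. Since $\mathsf E|V_0|=63/256$ and $\delta\leqslant1/10$, we have $\mathsf E|A_K-A_1|>\delta$. For every other pair, Jensen's inequality gives $\mathsf E|A_k-A_l|\geqslant63/512>\delta$.

The exponents in (3.1) have a simple informal explanation. Take $m=1$ and let $\mathbf Z\in\mathbb R^d$ be the vector of block sums of $\mathbf X$. The variance of $Y$ given $\mathbf X$ is of order $1+\|\mathbf Z\|^2$, and detaching $j$ adds a multiple of $\delta^2X_j^2$ to it. One observation therefore carries information of order

$$\delta^4\,\mathsf E(1+\|\mathbf Z\|^2)^{-2}\asymp\delta^4p^{-(K-1)/2}\int_1^{\sqrt p}\rho^{K-6}\,d\rho.$$

For $K\leqslant4$, the information comes from the rare observations whose block sums are all bounded. For $K\geqslant6$, it comes from typical observations. At $K=5$, all scales contribute equally, which cancels the factor $\log p$ paid for locating $j$.

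**Example 4.2.** Let $\mathbf X$ be uniform on $\{\pm\sqrt p\,\mathbf e_j:j\leqslant p\}$ and independent of the index, with $p\geqslant3$ fixed. It is bounded and has identity covariance, so it meets the design conditions of CLWZ. Take $K=2$ and let $A_1,A_2$ be independent random signs, so that $\mathsf E|A_1-A_2|=1$. The law of $(\mathbf X,Y)$ is then the same for all $2^{p-1}-1$ partitions. By Proposition 2, for every $n$ and every $\delta<1$, no estimator has worst-case success probability above $1/(2^{p-1}-1)$.

## 5 Conclusion

With centred Gaussian covariates, the homogeneity structure of a functional-coefficient model can be recovered for arbitrary bounded coefficient functions. Under the standard Gaussian design, the necessary and sufficient sample size is (3.1). With unrestricted cluster sizes, it changes order with every additional cluster up to the sixth. We leave open whether it can be attained in polynomial time for all $K$ and $m$, and whether it remains attainable for small $K$ when $\boldsymbol\Sigma(\cdot)$ is unknown.

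## References

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, **8**, 577–606.

Birgé, L. (1984). Sur un théorème de minimax et son application aux tests. *Probability and Mathematical Statistics*, **3**, 259–282.

Chen, J., Li, D., Wei, L. and Zhang, W. (2019). Nonparametric homogeneity pursuit in functional-coefficient models. Discussion Papers in Economics 19/03, University of York. Published in *Journal of Nonparametric Statistics* (2021), 387–416. Our references are to the 2019 version.

Hermann, P. and Holzmann, H. (2021). Bounded support in linear random coefficient models: identification and variable selection. arXiv:2107.03245, revised 2023.

Hildreth, C. and Houck, J. P. (1968). Some estimators for a linear model with random coefficients. *Journal of the American Statistical Association*, **63**, 584–595.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

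Ke, Z., Fan, J. and Wu, Y. (2015). Homogeneity pursuit. *Journal of the American Statistical Association*, **110**, 175–194.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma. *Journal of the American Statistical Association*, **87**, 1025–1039.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Vogt, M. and Linton, O. (2017). Classification of nonparametric regression functions in longitudinal data models. *Journal of the Royal Statistical Society, Series B*, **79**, 5–27.

Wang, W., Wu, S., Zhu, Z., Zhou, L. and Song, P. X.-K. (2022). Supervised homogeneity fusion: a combinatorial approach. arXiv:2201.01036.

## Appendix: Proofs of the asymptotic theorems

Constants, including those implied by $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $\lambda$ in the proof of Theorem 1 and only on $K$ afterwards.

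**Proof of Theorem 1.** By the condition on $\tau$, we may assume that $\tau\leqslant1$, that $p\leqslant\sqrt n$ and that $n$ exceeds any given constant. We use Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) in the following form. An average of $N$ independent variables with sub-exponential norms at most $C$ deviates from its mean by more than $z\in(0,1]$ with probability at most $2e^{-cNz^2}$.

By Chernoff's bound, outside an event of probability $C/n$, every bin contains at least $cn^{3/4}$ auxiliary observations and at least one of the first $2n_1$ observations. Condition on index values with this property. For $t\in\{2s-1,2s\}$, write

$$\boldsymbol\Sigma_t=\boldsymbol\Sigma(U_t),\qquad\boldsymbol\beta_t=\boldsymbol\beta(U_t),\qquad\mathbf R_t=\boldsymbol\Sigma_t-\widehat{\boldsymbol\Sigma}_s.$$

The conditional mean of $\mathbf R_t$ has norm at most $3\lambda n^{-1/4}$, and $\|\boldsymbol\beta_t\|\leqslant\sqrt p$.

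Apply Bernstein's inequality with $z=Cn^{-1/8}$ to the quadratic forms of $\widehat{\boldsymbol\Sigma}_s$ on a $1/4$-net of the unit sphere with at most $9^p$ points. Apply it also with $z=n^{-1/4}$ to the at most $np$ bilinear forms in the directions $\boldsymbol\Sigma_t^{-1}\mathbf e_i$ and $\boldsymbol\beta_t$. Outside a further event of probability $C/n$, for all $t\leqslant2n_1$ and all $i$,

$$\|\mathbf R_t\|\leqslant Cn^{-1/8},\qquad|\mathbf e_i^\intercal\boldsymbol\Sigma_t^{-1}\mathbf R_t\boldsymbol\beta_t|\leqslant Cp^{1/2}n^{-1/4}.$$

The identity $\widehat{\boldsymbol\Sigma}_s^{-1}\boldsymbol\Sigma_t-\mathbf I_p=\boldsymbol\Sigma_t^{-1}\mathbf R_t+\boldsymbol\Sigma_t^{-1}\mathbf R_t\widehat{\boldsymbol\Sigma}_s^{-1}\mathbf R_t$ now gives

$$\|\mathbf v_s\|\leqslant C,\qquad\left|\mathbf v_s^\intercal\boldsymbol\Sigma_t\boldsymbol\beta_t-\{\beta_i(U_t)-\beta_j(U_t)\}\right|\leqslant Cp^{1/2}n^{-1/4}.\tag{A.1}$$

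Condition also on the auxiliary observations. Gaussian integration by parts yields

$$\mathsf{Cov}\{g_t,(\mathbf v_s^\intercal\mathbf X_t)^2\}=p^{-1}\vartheta_t(\mathbf v_s^\intercal\boldsymbol\Sigma_t\boldsymbol\beta_t)^2,$$

where $\vartheta_t=\exp\{-\boldsymbol\beta_t^\intercal\boldsymbol\Sigma_t\boldsymbol\beta_t/(2p)\}\,\mathsf E\cos(\varepsilon_t/\sqrt p)$ lies in $[e^{-\lambda/2}/2,1]$. The mean of the $s$-th summand in (2.1) is the sum of these covariances for $t=2s-1,2s$, plus

$$(\mathsf Eg_{2s}-\mathsf Eg_{2s-1})\,\mathbf v_s^\intercal(\boldsymbol\Sigma_{2s}-\boldsymbol\Sigma_{2s-1})\mathbf v_s.$$

The absolute values of these extra terms total at most $C\sum_s(U_{2s}-U_{2s-1})\leqslant C$. The summands are independent with bounded sub-exponential norms. Hence, except with probability $2p^2e^{-cn\tau^2/p^2}$,

$$\Big|\tilde D_{ij}-\frac1{2n_1}\sum_{t\leqslant2n_1}\vartheta_t(\mathbf v_{\lceil t/2\rceil}^\intercal\boldsymbol\Sigma_t\boldsymbol\beta_t)^2\Big|\leqslant\frac{Cp}n+\frac\tau2\quad\text{for all }i\ne j.\tag{A.2}$$

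Within a cluster, (A.1) and (A.2) give $\tilde D_{ij}\leqslant Cp/\sqrt n+\tau/2\leqslant\tau$.

Between clusters, $\mathsf E\{\beta_i(U)-\beta_j(U)\}^2\geqslant\delta^2$. By Chernoff's bound, the corresponding averages over $t\leqslant2n_1$ are all at least $\delta^2/2$, except with probability $p^2e^{-cn\delta^2}$. Using $(a+b)^2\geqslant a^2/2-b^2$, we obtain $\tilde D_{ij}\geqslant e^{-\lambda/2}\delta^2/8-\tau>\tau$.

Complete linkage therefore assembles every true cluster before joining any two of them, and both stopping rules return $\mathcal C_0$. The lower bound on $\tau$ allows the factors $p^2$ to be absorbed into the exponential. □

For the remaining proofs, put $d=K-1$ and, for $u\geqslant0$,

$$\Lambda(u)=\begin{cases}p^{-d/2}(1+u)^{d-4},&d\leqslant3,\\ p^{-2}\log\{e+\sqrt p/(1+u)\},&d=4,\\ p^{-2},&d\geqslant5.\end{cases}$$

This function is non-increasing. For $d\geqslant2$, both $(1+u)^2\Lambda(u)$ and $u^2\Lambda(u)$ are non-decreasing, and

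$$N_K\asymp\frac{\log p}{m\delta^4\Lambda(\delta\sqrt m)}.\tag{A.3}$$

**Proof of Theorem 2.** For distinct admissible partitions $\mathcal C$ and $\mathcal C'$, consider the table with entries $|\mathcal C_k\cap\mathcal C'_l|$. Let $r\geqslant1$ be the largest integer such that some row or column contains two entries of size at least $r$. We claim that

$$H^2(P,Q)\gtrsim r\log(ep/r)/N_K\quad\text{for all }P\in\mathcal P(\mathcal C),\ Q\in\mathcal P(\mathcal C').\tag{A.4}$$

After exchanging the partitions if necessary, Proposition 1 below applies. In its notation, $H^2\gtrsim r\delta^2x^2\Lambda(x)\ell$, where $m\delta^2/2\leqslant x^2\leqslant p\delta^2$. For $K\geqslant3$, the monotonicity properties of $\Lambda$ and (A.3) give $H^2\gtrsim r\log p/N_K$, which implies (A.4).

For $K=2$, the bound reads $H^2\gtrsim r\delta^2p^{-1/2}x^2(1+x)^{-3}\ell$, with $\ell\geqslant1$. There are three cases.

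- If $x\leqslant1$, then $H^2\gtrsim rm\delta^4p^{-1/2}\geqslant r\log p/N_2$.
- If $x>1$ and $\ell=\log(e+x)$, then $H^2\gtrsim r\delta\log(e+p\delta^2)/p\geqslant r\log p/N_2$, because $\log(e+x)/x$ is decreasing.
- If $x>1$ and $\ell=\log(e/\kappa)$, then $H^2\gtrsim r\delta(\bar mp)^{-1/2}\log(2e\bar m/r)$. Here (A.4) follows from $N_2\gtrsim p/\delta$ and
$$\log(ep/r)\leqslant\{1+\log(p/(2\bar m))\}\log(2e\bar m/r)\leqslant2\sqrt{p/\bar m}\,\log(2e\bar m/r).$$

It remains to count partitions. Entries of the table that exceed $r$ lie in distinct rows and columns, so we can relabel $\mathcal C'$ to put them on the diagonal. Given $\mathcal C$, the off-diagonal cells then determine $\mathcal C'$, and each has at most $r$ members. Thus at most $(ep/r)^{K^2r}$ partitions correspond to a given $r$.

The true law belongs to $\mathcal P(\mathcal C_0)$, with $A_k=\alpha_k(U)$. Since $r\log(ep/r)\geqslant\log(ep)$ for $1\leqslant r\leqslant p$, we obtain for $n\geqslant CN_K$

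$$\mathsf P(\widehat{\mathcal C}\ne\mathcal C_0)\leqslant2\sum_{r=1}^p\exp\{-(c'n/N_K-K^2)\,r\log(ep/r)\}\leqslant p^{-cn/N_K}.\qquad\square$$

**Proposition 1.** *Let $K,p,m,\delta$ be as in Assumption 4, and let $\mathcal C,\mathcal C'$ be admissible. Suppose that two clusters $\mathcal C_k,\mathcal C_l$, of sizes $m_k,m_l$, each share at least $r\geqslant1$ members with the same cluster of $\mathcal C'$. Put*

$$\bar m=\frac{m_km_l}{m_k+m_l},\qquad\kappa=\sqrt{\frac r{2\bar m}}\leqslant1,\qquad x=\delta\sqrt{\bar m}.$$

*Let $\ell=\min\{\log(e/\kappa),\log(e+x)\}$ if $d=1$, and $\ell=1$ otherwise. Then $H^2(P,Q)\gtrsim\kappa^2x^4\Lambda(x)\ell$ for all $P\in\mathcal P(\mathcal C)$ and $Q\in\mathcal P(\mathcal C')$.*

**Proof.** *Step 1: reduction.* Choose sets $\mathcal I\subset\mathcal C_k$ and $\mathcal J\subset\mathcal C_l$ of size $r$ inside the common cluster of $\mathcal C'$. Writing $S_{\mathcal A}=\sum_{j\in\mathcal A}X_j$, define

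$$\xi=\frac{S_{\mathcal I}-S_{\mathcal J}}{\sqrt{2r}},\qquad W=\sqrt{\bar m}\Big(\frac{S_{\mathcal C_k}}{m_k}-\frac{S_{\mathcal C_l}}{m_l}\Big),\qquad W^\perp=W-\kappa\xi.$$

Then $\xi$ and $W$ are standard normal with correlation $\kappa$.

Merge $\mathcal C_k$ and $\mathcal C_l$, and let $\mathbf T$ collect the variables $\sqrt{p/|\mathcal A|}\,S_{\mathcal A}$ over the $d$ resulting clusters $\mathcal A$. Then $\mathbf T\sim\mathsf N(\mathbf 0,p\mathbf I_d)$ is independent of $(\xi,W)$. Under $P$,

$$Y=aW+\mathbf b^\intercal\mathbf T+\varepsilon,\qquad a=\sqrt{\bar m}(A_k-A_l),$$

where $\mathbf b\in[-1,1]^d$ is a function of $\mathbf A$. We have $|a|\leqslant\sqrt p$ and $y:=\mathsf E|a|\geqslant x$. Under $Q$, the coefficients are equal on $\mathcal I\cup\mathcal J$, so $\xi$ is independent of $(Y,\mathbf T,W^\perp)$.

*Step 2: a bound from a cosine statistic.* Put

$$q(\rho)=\mathsf E\left[(a/\rho)^2e^{-a^2/(2\rho^2)}\right],\qquad R=1+\|\mathbf T\|_1,\qquad\psi=q(R)\cos(Y/R)(\kappa-\xi W).$$

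Under $Q$, $\psi$ has mean zero. Under either law, $\mathsf E\psi^2\leqslant(1+\kappa^2)\mathsf Eq(R)^2\leqslant2\mathsf Eq(R)^2$.

Under $P$, integrating out $\xi-\kappa W$ replaces $\kappa-\xi W$ by $\kappa(1-W^2)$. For constants $z,z'$,

$$\mathsf E[(1-W^2)\cos(zW+z')]=z^2e^{-z^2/2}\cos z'.$$

Also $\mathsf E[\cos\{(\mathbf b^\intercal\mathbf T+\varepsilon)/R\}\mid\mathbf A,\mathbf T]\geqslant1/2$, because $\cos z\geqslant1-z^2/2$. Hence $\mathsf E_P\psi\geqslant\kappa\,\mathsf Eq(R)^2/2$.

The Cauchy–Schwarz inequality gives $(\mathsf E_P\psi-\mathsf E_Q\psi)^2\leqslant2H^2(\mathsf E_P\psi^2+\mathsf E_Q\psi^2)$. On $[2,8\sqrt p]$, the density of $R$ is $\gtrsim p^{-d/2}\rho^{d-1}$. Therefore

$$H^2\geqslant\frac{\kappa^2}{32}\mathsf Eq(R)^2\gtrsim\kappa^2p^{-d/2}\int_2^{8\sqrt p}q(\rho)^2\rho^{d-1}d\rho.\tag{A.5}$$

We will combine this with the elementary bound

$$\int_z^{2z}(a/\rho)^2e^{-a^2/(2\rho^2)}d\rho\geqslant\frac{a^2}{4z}\qquad(z\geqslant|a|,\ z>0).\tag{A.6}$$

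*Step 3: the case $d\geqslant3$.* Let $\bar q(\rho)=\int_\rho^{8\sqrt p}q$. For $2\leqslant\rho\leqslant4\sqrt p$, apply (A.6) with $z=\max(\rho,|a|)$ and then Jensen's inequality:

$$\bar q(\rho)\geqslant\frac14\mathsf E\frac{a^2}{\rho+|a|}\geqslant\frac{x^2}{4(\rho+x)}.$$

On $[2,8\sqrt p]$, integration by parts gives $\int\bar q^2\rho^{d-3}\leqslant\frac2{d-2}\int\bar q\,q\,\rho^{d-2}$. By Cauchy–Schwarz, this yields Hardy's inequality $\int\bar q^2\rho^{d-3}\leqslant4\int q^2\rho^{d-1}$. Since $2+x\leqslant\sqrt p$, (A.5) implies

$$H^2\gtrsim\kappa^2x^4p^{-d/2}\int_{2+x}^{4\sqrt p}\rho^{d-5}d\rho\gtrsim\kappa^2x^4\Lambda(x).$$

*Step 4: the case $d\leqslant2$ when $a$ has a light tail.* Let $L$ be a constant, to be fixed in Step 6. Suppose that

$$\mathsf E[|a|\,I(|a|\leqslant L/y)]\geqslant y/2.\tag{A.7}$$

Then $x\leqslant y\leqslant\sqrt{2L}$. If $\mathsf E[|a|I(|a|\leqslant2)]\geqslant y/4$, then $q\gtrsim y^2$ on $[2,3]$. Otherwise $\mathsf E[|a|I(2<|a|\leqslant L/y)]\geqslant y/4$. In that event, (A.6) with $z=|a|$ shows that the integral of $q$ over $[2,\min(2L/y,8\sqrt p)]$ is at least $y/16$. The integral of $q^2$ is then at least $y^3/(512L)\gtrsim y^4$.

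In both situations, (A.5) gives $H^2\gtrsim\kappa^2p^{-d/2}y^4$. This suffices, because $\Lambda(x)\leqslant p^{-d/2}$ and $\ell\leqslant\log(e+\sqrt{2L})$.

*Step 5: the case $d\leqslant2$ when (A.7) fails.* For $\theta\geqslant0$, consider the event $\mathcal E=\{|Y|>2\|\mathbf T\|_1+\theta\}$. Under $P$, its probability given $(\xi,W^\perp)$ is $\Gamma(W)$, where

$$\Gamma(w)=\mathsf P(|aw+\mathbf b^\intercal\mathbf T+\varepsilon|>2\|\mathbf T\|_1+\theta).$$

Under $Q$, that conditional probability depends only on $W^\perp$. Passing to the statistic $(\xi,W^\perp,I(\mathcal E))$ cannot increase the Hellinger distance, so

$$H^2\geqslant\mathsf E\,\mathsf{Var}\{\sqrt{\Gamma(W)}\mid W^\perp\}.\tag{A.8}$$

Let $0\leqslant w\leqslant1$. The event defining $\Gamma(w)$ implies $\|\mathbf T\|_1<|a|w+(|\varepsilon|-\theta)_+$. It occurs whenever $|\varepsilon|\leqslant2$ and $3\|\mathbf T\|_1<|a|w-2-\theta$. Since $\mathsf P(|\varepsilon|\leqslant2\mid\mathbf A)\geqslant3/4$ and $|a|\leqslant\sqrt p$,

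$$\mathsf E(|a|w-2-\theta)_+^d\lesssim p^{d/2}\Gamma(w)\lesssim\mathsf E\{|a|w+(|\varepsilon|-\theta)_+\}^d.\tag{A.9}$$

We show that, for suitable $\theta$ and some $\omega\leqslant8/\sqrt L$,

$$c_1\gamma w^d\leqslant\Gamma(w)\leqslant c_2\gamma w^d\quad(\omega\leqslant w\leqslant1),\qquad\gamma=p^{-d/2}\mathsf E|a|^d,\tag{A.10}$$

with absolute constants $0<c_1\leqslant c_2$ that do not depend on $L$.

For $d=2$, the failure of (A.7) gives $\mathsf Ea^2\geqslant L/2$. Take $\theta=0$ and $\omega=4/\sqrt{\mathsf Ea^2}$. Using $(z-2)_+^2\geqslant z^2/2-4$, we see that for $w\geqslant\omega$ the left side of (A.9) is at least $w^2\mathsf Ea^2/4$. The right side is at most $3w^2\mathsf Ea^2$.

For $d=1$, put $z=\max(L/y,y/2)$. Then $\mathsf E[|a|I(|a|>z)]\geqslant y/2$, by the failure of (A.7) if $z=L/y$ and directly if $z=y/2$. Take

$$\theta=\sqrt{z/y}\geqslant2^{-1/2},\qquad\omega=8/\sqrt{zy}\leqslant\min(8/\sqrt L,\,12/x).$$

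If $|a|>z$ and $w\geqslant\omega$, then $|a|w\geqslant8\theta\geqslant2(2+\theta)$. So the left side of (A.9) is at least $yw/4$. Since $\mathsf E(|\varepsilon|-\theta)_+\leqslant1/(4\theta)\leqslant y\omega$, the right side is at most $2yw$. This proves (A.10).

*Step 6: summing over scales.* Put $B=8c_2/c_1$ and fix $L=(16B)^2$, so that $\omega\leqslant1/(2B)$. Let $f=\sqrt\Gamma$ and $W'=W^\perp+\kappa\xi'$, with $\xi'$ an independent standard normal variable. The right side of (A.8) equals $\frac12\mathsf E\{f(W')-f(W)\}^2$.

The variables $W'-W$ and $(W+W')/2$ are independent normals with variances $2\kappa^2$ and $1-\kappa^2/2$. Consequently

$$H^2\gtrsim\frac1\kappa\int_0^{\kappa/(2B)}\int_0^1\{f(w+\zeta)-f(w)\}^2\,dw\,d\zeta.\tag{A.11}$$

For $\omega\leqslant v\leqslant1/(2B)$ and $0<\zeta\leqslant v$, (A.10) gives

$$\int_v^{Bv}\{f(w+\zeta)-f(w)\}\,dw=\int_{Bv}^{Bv+\zeta}f-\int_v^{v+\zeta}f\geqslant\zeta\sqrt{\gamma v^d}\left(\sqrt{c_1B^d}-\sqrt{c_22^d}\right)\gtrsim\zeta\sqrt{\gamma v^d}.$$

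By Cauchy–Schwarz, the interval $[v,Bv]$ contributes $\gtrsim\zeta^2\gamma v^{d-1}$ to the inner integral in (A.11).

Apply this with $v=B^{-i}/2$ for every $i\geqslant1$ such that $v\geqslant\max\{\omega,\kappa/(2B)\}$. The intervals have disjoint interiors. The value $i=1$ always qualifies, and the number of qualifying values is $\gtrsim\log\{e/\max(\omega,\kappa)\}$.

For $d=2$, the first interval gives $H^2\gtrsim\kappa^2\gamma$. For $d=1$, all intervals contribute equally, and $\omega\leqslant\min(1,12/x)$ gives $H^2\gtrsim\kappa^2\gamma\ell$. In both cases $\gamma\geqslant p^{-d/2}x^d\geqslant x^4\Lambda(x)$, which completes the proof. □

Before proving Theorem 3, we relate the functional model to the random-coefficient model and bound the information in Example 4.1.

**Proposition 2.** *Let $U$ be uniform, and let $U$, $\mathbf X$ and $\varepsilon$ be independent. Let $\mu$ be a law on $[-1,1]^K$ under which $\mathsf E|A_k-A_l|>\delta$ for $k\ne l$. Given $M$ labelled partitions $\mathcal C^j$, let $P_j$ be the law of $(Y,\mathbf X,U)$ in (2.2) for $\mathcal C^j$, with $\mathbf A\sim\mu$ independent of $(U,\mathbf X,\varepsilon)$. Then every estimator satisfies*

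$$\inf\mathsf P(\check{\mathcal C}=\mathcal C_0)\leqslant\frac1M\sum_jP_j^n(\check{\mathcal C}=\mathcal C^j).$$

*The infimum is over models (1.1)–(1.2) with one of these partitions and with infinitely differentiable functions bounded by one.*

**Proof.** For $J\geqslant3$, let $\phi_J:\mathbb R\to[0,1]$ be infinitely differentiable, supported in $(0,1)$ and equal to one on $[1/J,1-1/J]$. Draw $j$ uniformly, draw $\mathbf A^{(1)},\dots,\mathbf A^{(J)}$ independently from $\mu$, and put

$$\boldsymbol\alpha(u)=\sum_{i=1}^J\mathbf A^{(i)}\phi_J(Ju-i+1).$$

By the law of large numbers, (1.2) holds with probability tending to one as $J\to\infty$.

With probability at least $1-(n^2+2n)/J$, the $U_t$ fall in distinct cells of the grid, at points where the corresponding bump equals one. Given such index values, the vectors $\boldsymbol\alpha(U_t)$ are i.i.d. with law $\mu$. The average success probability therefore tends to the right side of the asserted inequality. It is also at least the left side multiplied by the probability of (1.2). Let $J\to\infty$. □

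**Proposition 3.** *In Example 4.1, let $P_j$ be the law of one observation under $\mathcal C^j$. Let $P_0$ be the law obtained by detaching only $\mathcal F$. With $S\sim\mathsf N(0,m-1)$,*

$$\chi^2(P_j,P_0)\lesssim\delta^4\,\mathsf E\left[(1+S^2)\Lambda(\delta|S|)\right].$$

**Proof.** Put $Z_k=\sum_{i\in\mathcal B_k}X_i$, $S=\sum_{i\in\mathcal F}X_i$, $s=5\delta S$ and $\zeta=5\delta X_j$. Condition on $\mathbf X$. With $\varphi$ the standard normal density, define

$$G_v=\sum_{k=1}^dV_kZ_k/2+V_0(s+v),\qquad f_v(y)=\mathsf E\varphi(y-G_v).$$

The conditional density of $Y$ is $f_\zeta$ under $P_j$ and $f_0$ under $P_0$.

The function $\sigma(z)=(1-z^2)/10$ satisfies $(\sigma\pi)'(z)=-z\pi(z)$. Integrating by parts in $V_0$, we get

$$\partial_vf_v(y)=-\mathsf E[V_0\varphi'(y-G_v)]=(s+v)\,\mathsf E[\sigma(V_0)\varphi''(y-G_v)].$$

The last expectation equals $D^{-1}\mathsf E[\Xi\,\varphi(y-G_v)]$ for each of the following choices with $D>0$:

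- $D=1$ and $\Xi=\sigma(V_0)\{(y-G_v)^2-1\}$;
- $D=Z_k^2/4$ and $\Xi=\sigma(V_0)\pi''(V_k)/\pi(V_k)$;
- $D=(s+v)^2$ and $\Xi=(\sigma\pi)''(V_0)/\pi(V_0)$.

The last two follow by integrating by parts twice more. The boundary terms vanish and these two multipliers are square integrable, because $\pi$ has zeros of order four at $\pm1$.

We have $\varphi(z)^2/\varphi(z+\Delta)=e^{\Delta^2}\varphi(z-\Delta)$ and $|G_v-G_0|\leqslant|v|$. For each choice above, Cauchy–Schwarz therefore gives

$$\int\frac{\{\mathsf E[\Xi\,\varphi(y-G_v)]\}^2}{f_0(y)}\,dy\leqslant\mathsf E\int\Xi^2\frac{\varphi(y-G_v)^2}{\varphi(y-G_0)}\,dy\lesssim(1+v^2)^2e^{v^2}.$$

Choose the largest $D$. It satisfies $D\gtrsim(1+|s|+\|\mathbf Z\|)^2/(1+v^2)$. Integrating over $v$ between $0$ and $\zeta$ by Minkowski's inequality, we obtain

$$\int\frac{(f_\zeta-f_0)^2}{f_0}\lesssim\frac{\zeta^2(s^2+\zeta^2)(1+\zeta^2)^4e^{\zeta^2}}{(1+|s|+\|\mathbf Z\|)^4}.\tag{A.12}$$

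Given $(S,X_j)$, the $Z_k$ are independent normals with variances $\gtrsim p$, so the density of $\mathbf Z$ is $\lesssim p^{-d/2}$. For $d\leqslant3$, integrate $(1+|s|+\|\mathbf z\|)^{-4}$ over $\mathbb R^d$. For $d\geqslant4$, integrate it over $\|\mathbf z\|\leqslant\sqrt p$ and bound it by $p^{-2}$ elsewhere. This gives

$$\mathsf E\left[(1+|s|+\|\mathbf Z\|)^{-4}\mid S,X_j\right]\lesssim\Lambda(|s|)\leqslant\Lambda(\delta|S|).$$

Finally, $X_j$ is independent of $S$ and $\zeta^2\leqslant X_j^2/4$. Given $S$, the numerator in (A.12) thus has expectation $\lesssim\delta^4(1+S^2)$. □

**Proof of Theorem 3.** We first show that Example 4.1 can be chosen so that

$$\max_j\chi^2(P_j,P_0)\lesssim\log p/N_K.\tag{A.13}$$

Suppose that $K\geqslant3$. The function $z\mapsto(1+z)^2\Lambda(\delta z)$ is non-decreasing, being the product of $\{(1+z)/(1+\delta z)\}^2$ and $(1+\delta z)^2\Lambda(\delta z)$. Treating $|S|\leqslant\sqrt m$ and $|S|>\sqrt m$ separately, we find

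$$(1+S^2)\Lambda(\delta|S|)\leqslant(4m+S^2)\Lambda(\delta\sqrt m).$$

Proposition 3 and (A.3) now give (A.13).

For $K=2$, Proposition 3 gives

$$\chi^2(P_j,P_0)\lesssim p^{-1/2}\min\left\{m\delta^4,\ \delta^2\,\mathsf E(1+\delta|S|)^{-1}\right\}\lesssim\min\left\{\frac{m\delta^4}{\sqrt p},\ \frac{\delta\log(e+\delta\sqrt m)}{\sqrt{mp}}\right\}.$$

The last step is immediate if $\delta\sqrt m\leqslant1$. Otherwise it follows from the bound $Cm^{-1/2}$ on the density of $S$, after splitting the expectation at $|S|=\sqrt m$.

If the first term of $N_2$ is the larger, use the first bound in the minimum. If not, run the construction with $\lfloor p/6\rfloor\geqslant m$ in place of $m$ and use the second. The resulting partitions remain admissible, so (A.13) holds in both cases.

By (4.1), $\log M\gtrsim\log p$. If $n\leqslant cN_K$ with $c$ small enough, then $\{1+\chi^2(P_j,P_0)\}^n\leqslant M^{1/2}$ for every $j$. The events $\{\check{\mathcal C}=\mathcal C^j\}$ are disjoint, so two applications of Cauchy–Schwarz yield

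$$\frac1M\sum_jP_j^n(\check{\mathcal C}=\mathcal C^j)\leqslant\frac{M^{1/4}}M\sum_jP_0^n(\check{\mathcal C}=\mathcal C^j)^{1/2}\leqslant M^{-1/4}\leqslant p^{-c}.$$

Proposition 2 completes the proof. □
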